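\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title{Positivity sets which need irrational weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a rational polytopal set is the positivity set of a ReLU network with one hidden layer. We ask whether the weights can be made rational, if any number of neurons may be used. In the plane they always can. In dimension three, every real algebraic number can be forced to lie in the field generated by the weights.
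\end{abstract}

\section{Introduction}

A \emph{hinge function} is a function $h:\R^d\to\R$ of the form
\begin{equation}\label{eq:hinge}
h=L_0+\sum_{i=1}^m c_i|L_i|,
\end{equation}
where the $L_i$ are affine linear. These are the functions computed by ReLU networks with one hidden layer. We say that $h$ is a hinge function \emph{over} a field $K\subseteq\R$ if all coefficients in \eqref{eq:hinge} can be taken in $K$. Equivalently, such a network with weights and biases in $K$ computes $h$. For $K=\Q$ we call $h$ \emph{rational}. The \emph{positivity set} of $h$ is $\{h>0\}$.

Schicho, Tewari and Warren \cite{STW} characterised the planar cones which are positivity sets, and found a necessary local condition in every dimension. Their explicit examples have integer coefficients, but their construction of a triangle suggests that this is not automatic. Wherever a line of non-differentiability crosses a side of the triangle, a second such line has to meet it. A positivity set therefore imposes incidences, and it has been known since von Staudt and Perles that incidences can force irrational coordinates (see \cite{Ziegler}). On the other hand, the number $m$ in \eqref{eq:hinge} is unrestricted, and the hinge functions with a given positivity set form a convex cone. One might hope to trade an irrational configuration for a large rational one. This leads to our question: if a positivity set is described by rational data, is it the positivity set of a rational hinge function?

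The closest earlier result that we know is due to Bertschinger, Hertrich, Jungeblut, Miltzow and Weber \cite[Theorem 4]{BHJMW}. For each real algebraic $\alpha$, they give finite rational training data which a network with one hidden layer, two outputs and a \emph{prescribed} number of neurons can fit over $K$ exactly when $\alpha\in K$. This obstruction disappears when enough neurons are added. Restrictions on the weights have also been studied in connection with depth, for subrings of $\Q$ \cite{AHM,HHL}. An analogue of our question is whether a rational polynomial which is a sum of real squares is a sum of any number of rational squares. This was asked by Sturmfels and answered negatively by Scheiderer \cite{Scheiderer}.

We answer the question in every dimension. The answer is yes for $d\le2$. For $d\geq3$ every real number field can be forced, with a single output and regardless of the number of neurons.

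\section{Preliminaries}

\subsection{Statement of main results}

A \emph{rational polytopal set} is a finite union of sets, each defined by finitely many strict linear inequalities with rational coefficients. Any open Boolean combination of rational half-spaces is of this form, since it is a union of open stars of faces of a rational arrangement.

\begin{theorem}\label{thm:space}
For every real algebraic number $\alpha$ there is a rational polytopal set $P\subseteq\R^3$ with the following property. For each field $K\subseteq\R$, the set $P$ is the positivity set of a hinge function over $K$ if and only if $\alpha\in K$.
\end{theorem}

The set $P\times\R^{d-3}$ gives the same statement for every $d\ge3$. Our second result shows that the dimension cannot be lowered.

\begin{theorem}\label{thm:plane}
If a rational polytopal set $P\subseteq\R^2$ is the positivity set of a hinge function, then it is the positivity set of a rational hinge function.
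\end{theorem}

Theorem \ref{thm:space} is best possible in two further respects. Transcendental weights are never needed, by Tarski's transfer principle applied to \eqref{eq:hinge} with $m$ fixed. Also, a second hidden layer removes the phenomenon. Indeed, a rational polytopal set is the positivity set of a maximum of minima of rational affine functions, and every continuous piecewise linear function with rational pieces is computed by a rational network with two hidden layers \cite[Theorem 1]{BHRSY}. The sets which we construct are unbounded, and we do not know whether bounded examples exist in $\R^3$.

\subsection{Valleys, mountains, and wedges}

By collecting terms in \eqref{eq:hinge}, we may assume that the zero sets of $L_1,\dots,L_m$ are distinct hyperplanes and that all $c_i\ne0$. We call these hyperplanes the \emph{creases} of $h$. Following \cite{STW}, a crease is a \emph{valley} if $c_i>0$ and a \emph{mountain} if $c_i<0$. We will often use two facts: no crease meets an open set on which $h$ vanishes, and $h$ vanishes on the boundary of its positivity set. We write $a^+=\max(a,0)$.

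In the $(x,y)$-plane, the \emph{height} of a point is its $y$-coordinate. The \emph{foot} of a non-horizontal line is the $x$-coordinate of its point of height zero. Given a point $p=(a,b)$ with $b>0$, put
\[
w=1-y/b,\qquad u=x-ay/b,\qquad \xi=u/w.
\]
Then $\xi$ is the foot of the line joining $p$ to $(x,y)$. For a closed interval $I$, the \emph{wedge} with \emph{apex} $p$ over $I$ is the union of the full lines through $p$ with foot in $I$. A function $f(t)=\sum c_k|t-s_k|$ gives a hinge function
\[
[f]=|w|\,f(\xi)=\sum c_k|u-s_kw|.
\]
Every continuous piecewise linear $f$ supported in $I$ has this form, and $[f]$ is then supported in the wedge. For an apex $p_i=(a_i,b_i)$ we write $w_i$, $u_i$, $\xi_i$ and $[f]_i$.

\section{Examples}

Two examples show the mechanism behind Theorem \ref{thm:space}.

\begin{example}\label{ex:gate}
Let $\ell_1,\ell_2$ be affine functions whose zero lines cross, and let $\ell_3=\frac12(\ell_1+\ell_2)$. The function $\ell_3^+-\ell_1^+-\ell_2^+$ has two mountains and one valley, and is nowhere positive. If $\ell_3$ is replaced by $\ell_3+\varepsilon$ with $\varepsilon>0$, a positive region appears at the crossing. A positivity set can thus impose a one-sided bound on the position of a valley, in terms of the positions of two mountains.
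\end{example}

\begin{example}\label{ex:root}
Let $\beta=\sqrt2-1$, $\Phi(t)=(2+t^3)/5$ and $\Psi(t)=2t+t^2$. For $t\in[0,1]$ we have $\Phi(t)\le t$ exactly when $t\geq\beta$, and $\Psi(t)\le1$ exactly when $t\le\beta$. So $\beta$ is singled out by two one-sided bounds, each built from increasing operations.
\end{example}

We will evaluate polynomials as in Example \ref{ex:root} by means of crossings as in Example \ref{ex:gate}. Storing numbers in strips, and relating them where the strips cross, is also the method of \cite{BHJMW}. There the bound on the number of neurons controls what happens inside a strip. Here we have to allow for an arbitrary piecewise linear function in each wedge.

\section{Proof of Theorem \ref{thm:space}}

If $\alpha$ is rational we take a half-space. From now on $\alpha$ has degree $n\ge2$.

\subsection{Choice of a generator}

\begin{lemma}\label{lem:generator}
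There are $\beta>0$ with $\Q(\beta)=\Q(\alpha)$, and polynomials $\Phi,\Psi$ of degree at least two with non-negative rational coefficients, such that
\[
\Phi(\beta)=\beta,\qquad \Phi'(\beta)<1,\qquad \Psi(0)=0,\qquad \Psi(\beta)\in\Q.
\]
\end{lemma}

\begin{proof}
Let $p_c(t)=(t-1)(t+c)^{n-1}$. Comparing powers of $c$ shows that, for large $c$, the coefficients of $p_c$ have signs $-,+,\dots,+$ and those of $(2-t)p_c$ have signs $-,+,-,\dots,-$, starting from the constant term. A number field is dense in the product of its archimedean completions. So there is $\beta\in\Q(\alpha)$ close to $1$ whose images under all other embeddings are close to $-c$. Then $\beta$ generates the field, and we may assume that its minimal polynomial $p$ has the same two sign patterns. Put $\Psi=p-p(0)$. Define $\Phi$ by $(2-t)p(t)=a(t-\Phi(t))$, where $a>0$ is the linear coefficient of the left side. Then $a(1-\Phi'(\beta))=(2-\beta)p'(\beta)>0$.
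\end{proof}

\subsection{Constructing the configuration of lines}

\begin{prop}\label{prop:lines}
There is a finite family of non-horizontal lines $\Gamma_i$, each labelled as a mountain or a valley, with the following properties. Each $\Gamma_i$ contains a rational apex $p_i$ of positive height. Its foot is $\tau_i=T_i(\beta)$, where $T_i\in\Q(t)$.
\begin{enumerate}
\item[(a)] The family consists of \emph{constant} mountains, one \emph{final} valley $\Gamma_*$ with $\tau_*\in\Q$, and \emph{pairs}. A pair is a mountain and a valley with a common foot, which is the foot of no other line. For constant mountains $T_i$ is constant, and for all other lines $T_i'(\beta)>0$.
\item[(b)] In one pair, the mountain $\Gamma_0$ has function $t$ and the valley has function $\Phi$. In every other pair the two functions are equal.
\item[(c)] Each valley $\Gamma_k$ has one marked point $q$, its \emph{gate}, where it meets two mountains $\Gamma_i,\Gamma_j$, not both constant, with $\tau_i<\tau_k<\tau_j$. The height of $q$ is positive and less than the heights of $p_i,p_j,p_k$. For $t$ near $\beta$, the lines through these apexes with feet $T_i(t),T_j(t),T_k(t)$ have a common point $q(t)$.
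\item[(d)] Each mountain other than $\Gamma_0$ passes through exactly one gate, and $\Gamma_0$ through at least one. The gates can be ordered so that each paired mountain other than $\Gamma_0$ occurs after the valley of its pair.
\item[(e)] No apex lies on a second line, and no gate lies on a fourth. No gate has the height of another gate or of an apex.
\end{enumerate}
\end{prop}

\begin{proof}
We use the coordinates $(X,Y)=(x/y,1/y)$. The line $x=\tau+sy$ becomes $X=\tau Y+s$, and we call $\tau$ its slope. A gate now has to lie above its three apexes, and at the end we translate the whole figure so that all apexes have $Y>0$. The maps $(X,Y)\mapsto(\pm X+cY,Y)$ with $c\in\Q$ allow us to replace the slopes $\tau$ at a gate by $\pm\tau+c$. We regard the slopes of the two mountains as inputs, and the slope of the valley as the output.

\emph{Products.} Let $0<r,s<1$. The line through $(1,0)$ of slope $r-1$ meets the line through $(0,1)$ of slope $s/(1-s)$ at $Y=1/(1-r+rs)>1$. The line joining this point to $(0,0)$ has slope $rs$, which lies strictly between the other two. For each $c\in\Q$ this gives a gate with inputs $c+r-1$ and $c+s/(1-s)$, and output $c+rs$.

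\emph{Fractional linear maps.} Let $m$ be a rational fractional linear map of positive determinant, finite at $\tau$. Suppose first that $m$ fixes some $c\in\Q$, and that $m(\tau)$ lies strictly between $c$ and $\tau$. We may assume $c=0<m(\tau)<\tau$. Then $m(t)=At/(D-Bt)$ with $A,D,D-B\tau>0$. The line through $(-D,0)$ of slope $t$ meets $X=0$ at $(0,D/t)$, and the line from $(-A,B)$ to this point has slope $m(t)$. This is a gate computing $m$. Its constant mountain is $X=0$, with any rational apex below the gate.

A general $m$ is a composition of two such maps. Choose rationals $c$ slightly less than $\tau$ and $c_1>\max(\tau,m(\tau))$, and put $c_2=m(c)<m(\tau)$. Consider the rational fractional linear maps $m_1$ which take $[c,c_1]$ increasingly onto $[c_2,c_1]$. Their values at $\tau$ are dense in $(c_2,c_1)$, so we can choose one with $m_1(\tau)>\max(\tau,m(\tau))$. Then $m_1$ fixes $c_1$, the map $m\circ m_1^{-1}$ fixes $c_2$, and
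\[
\tau<m_1(\tau)<c_1,\qquad c_2<m(\tau)<m_1(\tau).
\]
The new slopes $c_1,c_2,m_1(\tau)$ can be chosen outside any given finite set.

\emph{Assembly.} Evaluate $\Phi(t)$ and $\Psi(t)$ by Horner's rule. Each step applies an increasing rational affine map, or multiplies two quantities which are positive and have positive derivative at $\beta$. For each multiplication, scale the two factors into $(0,1)$ by rational constants and take a product gate. Choose the shifts $c$ so that the slopes at these gates differ from each other and from $\beta$. Every input is an increasing fractional linear function of $t$ or of an earlier output, so it can be supplied by two further gates. The same holds for $\Phi(t)$. The last step for $\Psi$ is a multiplication, whose output is rational at $\beta$. This output is the final valley. Every other output is paired with the input which it supplies, and $\Phi(t)$ is paired with $t$.

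Translate the gates with input $t$ so that they share this mountain $\Gamma_0$ and its apex $p_0$, and dilate each of them about $p_0$ by a generic positive rational factor. Move every other gate by a generic rational translation. Property (e) holds within each gate. A dilation about $p_0$ changes the height of the gate and moves both of its lines other than $\Gamma_0$. So (e) also holds between different gates.
\end{proof}

\subsection{Forcing zeros with the third dimension}

The third dimension is used only to force a function on the plane to vanish on open sets.

\begin{lemma}\label{lem:lift}
Let $U$ be a finite union of wedges with rational apexes over rational intervals. Let $g$ be a hinge function on $\R^2$ over $K$ which agrees with a rational hinge function outside $U$. Let $A\subseteq\{y>0\}\setminus U$ be compact, and let $S$ be a finite union of disjoint open intervals with positive rational endpoints. Suppose that there are $c>0$ and $0<y_0<y_1$ such that, on $U$,
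\[
g\ge c|y|\ \text{ if } y<0,\qquad
g\le-c\dist(y,\R\setminus S)\ \text{ if } y_0\le y\le y_1,\qquad
g\le-cy\ \text{ otherwise.}
\]
Then some hinge function on $\R^3$ over $K$ has a rational polytopal positivity set $P$ with the following property. If $\tilde h$ is any hinge function with positivity set $P$, then $\tilde g(x,y)=\tilde h(x,y,0)$ has the same positivity set as $g$, and vanishes at all zeros of $g$ in $A\cup(\R\times S)$.
\end{lemma}

\begin{proof}
Let $U'=U\cap\{y_0\le y\le y_1\}$, which is compact. Take a smooth function $\psi$, compactly supported in $\{y>0\}\setminus U$, with $\psi=x$ near $A$. On any square, $\psi$ is a limit of rational hinge functions in the Lipschitz norm. Indeed, polynomials are dense in $C^1$, they are spanned by powers of rational linear forms, and these powers can be interpolated piecewise linearly. Subtracting from a good approximation its value at $(x,0)$, we obtain a rational hinge function $k$ with $k(x,0)=0$, such that $k-\psi$ is $\frac14$-Lipschitz on a large square around $A\cup U'$.

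For each interval $(a,b)$ of $S$ put
\[
\zeta_{a,b}(y,z)=\tfrac12\big(|y-a|+|y-b|-|y-a-z|-|y-b+z|\big).
\]
For $y\notin(a,b)$ this is non-positive by the triangle inequality, so $\zeta_{a,b}\le2\dist(y,\R\setminus S)$ everywhere. For fixed $y$ and small $z>0$, it equals $z$ if $y\in(a,b)$ and $0$ otherwise. Also $\zeta_{a,b}(0,z)=0$ for $|z|\le a$. For a large integer $N$ let
\[
\theta_0=k(x+z,y)-k(x,y)-\tfrac12\min(|y|,|z|)+N\sum_{(a,b)}\big(\zeta_{a,b}(y,z)-\zeta_{a,b}(0,z)\big).
\]
This is a rational hinge function, because $2\max(|y|,|z|)=|y+z|+|y-z|$. It vanishes on the planes $z=0$ and $y=0$, so $|\theta_0|\le\Lambda|y|$ for some rational $\Lambda$. For $(x,y)\in A\cup(\R\times S)$ it is positive for all small $z>0$. Since $\psi$ vanishes near $U'$, there is $z_0>0$ such that $\theta_0\le2N\dist(y,\R\setminus S)$ on $U'\times[-z_0,z_0]$.

Choose a rational $\delta>0$ with $2\delta y_1\le z_0$, and put
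\[
B=(|z|-\delta|y|)^+-(|z|-2\delta|y|)^+,\qquad \theta=\theta_0-\frac{\Lambda}{\delta}B.
\]
Here $B$ is a rational hinge function with $0\le B\le\delta|y|$. It vanishes for $|z|\le\delta|y|$, and equals $\delta|y|$ for $|z|\geq 2\delta|y|$. Hence $\theta\le0$ when $(x,y)\in U'$ and $|z|\ge z_0$.

Let $h=g+\varepsilon\theta$ for a small rational $\varepsilon>0$, and let $P$ be its positivity set. By the above estimates and the hypotheses on $g$, a point of $U\times\R$ lies in $P$ exactly when $y<0$. Outside $U\times\R$, the function $h$ agrees with a rational hinge function. So the open set $P$ is a rational polytopal set. Finally $h(x,y,0)=g(x,y)$, and $(x,y,0)\in\partial P$ for every zero $(x,y)$ of $g$ in $A\cup(\R\times S)$.
\end{proof}

\subsection{Constructing the function in the plane}

We now construct $g$ from the lines of Proposition \ref{prop:lines}. The choices below are made in the order given.

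\paragraph{Masks.} Consider each point, other than a gate, where a paired line meets the horizontal line through a gate. Through it we draw an additional line $\Gamma_i$, called a \emph{mask}, with a generic rational apex of positive height and with foot $\tau_i$. Property (e) still holds, and no mask has the foot of a pair. Let $S$ be the union over all lines of the intervals $(b_i,b_i+\delta)$. We take $\delta\in\Q$ so small that $S$ contains no height of an apex, and its closure contains no height of a gate.

\paragraph{Wedges.} Choose rational intervals $I_i$ with $\tau_i$ in their interior, equal for the two lines of a pair. Let $W_i$ be the wedge with apex $p_i$ over $I_i$. If the intervals are short enough, the following hold.
\begin{itemize}
\item[(W1)] The interval of a pair is disjoint from all other intervals. An apex or a gate lies in $W_i$ only if it lies on $\Gamma_i$.
\item[(W2)] All $|I_i|\le\frac14$, and $|I_*|\,|w_*|\le\frac14|w_i|$ on $W_i\cap W_*$ for $i\ne *$.
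\item[(W3)] If a non-horizontal line lies in $\bigcup W_i$ at every height in $S$, then for some $i$ it passes through $p_i$ and has its foot in $I_i$.
\end{itemize}
For (W2), note that the height is bounded away from $b_i$ on $W_i\cap W_*$, so that $w_*/w_i$ is bounded there. For (W3), fix in advance a finite set of heights in $S$, larger than the number of wedges. The line lies in the same $W_i$ at two of these heights, so it is close to $\Gamma_i$. At heights near $b_i$ it is then close to $p_i$, where there is no other wedge. It therefore lies in $W_i$ at heights tending to $b_i$, and so passes through $p_i$.

\paragraph{Profiles.} Let $\kappa_i\ge0$ be a rational piecewise linear function supported in $I_i$, and equal to $1$ on an interval around $\tau_i$ which we call the \emph{plateau}. Take a rational $\rho_i>\tau_i$ in the plateau. Put $\ell_i=u_i-\tau_iw_i$. This function vanishes on $\Gamma_i$ and has $x$-coefficient $1$. At each gate we therefore have $\ell_k=\lambda\ell_i+(1-\lambda)\ell_j$ with $0<\lambda<1$. Fix a rational $\eta<1$ exceeding all these $\lambda$ and $1-\lambda$, and define
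\[
V_i(t)=\min\Big\{\max\{0,\ \eta(t-\tau_i),\ t-\hat\tau_i\},\ (\rho_i-t)^+\Big\}.
\]
Here $\hat\tau_i=\tau_i$ for the constant mountains and the final valley. For paired lines, $\hat\tau_i>\tau_i$ is a rational number which will be chosen last, and no other choice depends on it. The two lines of a pair have the same $\kappa_i$ and $V_i$. Note that $V_i$ is positive exactly on $(\tau_i,\rho_i)$, and that
\begin{equation}\label{eq:V}
\eta(t-\tau_i)^+\le V_i(t)\le(t-\tau_i)^+\qquad\text{for }t\le\tfrac12(\tau_i+\rho_i).
\end{equation}
Let $G=\sum_i[f_i]_i$, where $f_i$ is given by the following table.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
paired valley & paired mountain & constant mountain & final valley & mask\\\hline
$-\kappa_i+V_i$ & $-\kappa_i-V_i$ & $-V_i$ & $V_i$ & $-M\kappa_i$\\\hline
\end{tabular}
\end{center}
The integer $M$ is so large that the term of each mask is less than $-3$ at the point through which it was drawn. Only the final valley contributes positive values. If $\Gamma_i$ is paired, (W2) therefore gives
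\begin{equation}\label{eq:neg}
G\le-\tfrac12|w_i|+(\text{sum of the mask terms})\qquad\text{on the wedge over the plateau of }\Gamma_i.
\end{equation}

\paragraph{Bands.} Around each gate $q$ choose an open box $N_q$ which meets only the three wedges through $q$. We require that on $N_q$, for each of these three, $w_i>0$ and $\xi_i$ lies in the plateau and below $\frac12(\tau_i+\rho_i)$. We also require the height ranges of the boxes to be pairwise disjoint, disjoint from $S$, and bounded away from $0$. Let $\omega_q(y)$ be the sum of the $w_i$ over the paired lines through $q$. On $N_q$ we have $0<\omega_q\le3$, and by \eqref{eq:V},
\begin{equation}\label{eq:gate}
G+\omega_q=[V_k]_k-[V_i]_i-[V_j]_j\le\ell_k^+-\eta\ell_i^+-\eta\ell_j^+\le0.
\end{equation}
Choose a rational closed interval $H_q$ around the height of $q$, inside the height range of $N_q$, so short that:
\begin{itemize}
\item[($*$)] every point of a paired line with height in $H_q$ lies in $N_q$, or in the open set where some mask term is less than $-3$.
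\end{itemize}
Let $g_q(y)$ be a rational piecewise linear function supported in $H_q$, with $0\le g_q\le\omega_q$ on $H_q$, and with $g_q=\omega_q$ on an open interval $H_q'$ containing the height of $q$. Define
\[
g=(2-Cy)^++\sum_q g_q(y)+G,
\]
where $C$ is a large integer, with $2/C$ below $S$ and all the boxes. This is a hinge function over $\Q(\beta)$, and $g\le0$ on each $N_q$ by \eqref{eq:gate}.

Consider a line through the apex of a paired line, with its foot in the plateau. Along it $G$ is Lipschitz in $y$, with a constant independent of $C$ and the $\hat\tau_i$. At height zero we have $G=-2$, since the two copies of $V_i$ cancel. For large $C$ we therefore have, along all such lines,
\begin{equation}\label{eq:axis}
|g+Cy|\le\tfrac12C|y|\qquad\text{for }y\le2/C.
\end{equation}

\paragraph{The sets $A$ and $U$.} Let $O_q$ be the set of points of $N_q$ with height in $H_q'$ at which $\ell_i\le0$ for both mountains through $q$, with strict inequality for the paired ones. This set is convex, it meets no paired line, and $g$ vanishes on it. Choose a closed square in $O_q$ whose centre has the height of $q$.

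Now take $t_0<\beta<t_2$ so close to $\beta$ that, for every gate and every $t\in[t_0,t_2]$, the point $q(t)$ lies in $N_q$ at a height attained by the square. We may also assume that the non-constant $T_i$ increase on $[t_0,t_2]$, and that $t<\Phi(t)<\beta$ on $[t_0,\beta)$. Fix $t_1$ with $\Phi(t_0)<t_1<\beta$. Let $A_q$ be the convex hull of the square and the arc $q([t_0,t_1])$. This is a compact subset of $O_q$. Put $A=\bigcup A_q$.

Let $U$ be the union of narrow rational wedges around the paired lines, over intervals inside the plateaus. We take them so narrow that $U$ misses $A$ and ($*$) holds for all points of $U$. Finally, deleting the term $\eta(t-\tau_i)$ from $V_i$ makes it rational, and changes it only on $[\tau_i,\tau_i+(\hat\tau_i-\tau_i)/(1-\eta)]$. We choose each $\hat\tau_i$ so close to $\tau_i$ that $g$ agrees with a rational hinge function outside $U$.

\medskip
We can now check the inequalities of Lemma \ref{lem:lift} on $U$. For $y\le2/C$ they follow from \eqref{eq:axis}. For $y\in H_q$ we have $g\le0$, by ($*$), \eqref{eq:neg} and \eqref{eq:gate}. At all other heights $g=G\le-\frac12|w_i|$ on the wedge around $\Gamma_i$. This suffices, since $b_i\notin S$ and $|w_i|$ grows linearly in $y$. The lemma gives a rational polytopal set $P$ which is the positivity set of a hinge function over $\Q(\alpha)$.

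\subsection{Verifying that \texorpdfstring{$\alpha$}{alpha} is needed}

Suppose that $P$ is the positivity set of a hinge function over $K$, and let $\tilde g$ be its restriction to $z=0$. By Lemma \ref{lem:lift}, $\tilde g$ vanishes on the open set $(\R\times S)\setminus\bigcup W_i$. Applying (W3) to its creases, we obtain
\[
\tilde g=cx+\gamma(y)+\sum_i[\tilde f_i]_i,\qquad \tilde f_i(t)=\sum_k c_{ik}|t-s_{ik}|,
\]
with $\gamma$ piecewise linear, $c_{ik}\in K$ and $s_{ik}\in I_i\cap K$.

The function $\tilde g$ also vanishes on each $A_q$, so no crease meets the interior of $A_q$. Hence $\gamma$ is affine on the heights of $A_q$. For each line $\Gamma_i$ through $q$, the function $\tilde f_i$ agrees with an affine function $\lambda_i$ on the interval $\xi_i(A_q)$, which contains $T_i([t_0,t_1])$. For $\Gamma_0$ these intervals all contain $[t_0,t_1]$, so $\lambda_0$ does not depend on the gate. Put $F_i=\tilde f_i-\lambda_i$. The pieces of $F_i$ have coefficients in $K$, and $F_i$ vanishes on $T_i([t_0,t_1])$. We derive three relations.

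\emph{At a gate.} On the part of $N_q$ at the heights of $A_q$, the function $\tilde g-[F_i]_i-[F_j]_j-[F_k]_k$ is affine, where $[F_i]_i=w_iF_i(\xi_i)$. It vanishes on $A_q$, so it is zero. Since $\tilde g\le0$ on $N_q$, evaluating at $q(t)$ shows that for $t\in[t_0,t_2]$,
\begin{equation}\label{eq:imp}
F_i(T_i(t))\ge0\ \text{ and }\ F_j(T_j(t))\ge0\quad\Longrightarrow\quad F_k(T_k(t))\le0.
\end{equation}

\emph{For a pair $\Gamma_i,\Gamma_k$.} By \eqref{eq:axis}, the plateau on the $x$-axis lies in the boundary of the positivity set of $g$, so $\tilde g$ vanishes on it. By (W1), $F_i+F_k$ is then affine on the plateau. Both terms vanish on a common interval: this is $T_i([t_0,t_1])$, or $[\Phi(t_0),t_1]$ for the pair containing $\Gamma_0$. Hence
\begin{equation}\label{eq:pair}
F_i=-F_k\quad\text{on the plateau.}
\end{equation}

\emph{For the final valley.} Near $p_*$, at heights in $S$, we have $g=[V_*]_*$. So in this region $\tilde g$ vanishes where $\xi_*\le\tau_*$, and is positive where $\tau_*<\xi_*<\rho_*$. The first fact shows that $\tilde f_*$ has no breakpoint below $\tau_*$, so $F_*=0$ on $(-\infty,\tau_*]$. On a horizontal segment crossing $W_*$ in this region, $\tilde g-|w_*|F_*(\xi_*)$ is affine and vanishes on a subsegment, so it is zero. Therefore
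\begin{equation}\label{eq:final}
F_*>0\quad\text{on }(\tau_*,\rho_*).
\end{equation}

Let $m$ be the largest $t\in[t_0,t_2]$ with $F_0(t)\ge0$, which exists since $F_0(t_0)=0$. Constant mountains have $F_i(\tau_i)=0$. Going through the gates in order, \eqref{eq:imp} and \eqref{eq:pair} give $F_k(T_k(m))\le0$ for every valley. For the final valley, \eqref{eq:final} now implies $m\le\beta$. For the valley paired with $\Gamma_0$ we obtain $F_0(\Phi(m))\ge0$. If $m<\beta$ then $m<\Phi(m)<\beta$, contradicting the maximality of $m$. Hence $m=\beta$.

The affine piece of $F_0$ immediately to the right of $\beta$ is therefore non-zero and vanishes at $\beta$. Its coefficients lie in $K$, so $\beta\in K$ and thus $\alpha\in K$. This proves Theorem \ref{thm:space}.\qed

\section{Proof of Theorem \ref{thm:plane}}

\subsection{Reduction to rational creases}

We homogenise, identifying $\R^2$ with the plane $w=1$ in $\R^3$. A hinge function with positivity set $P$ becomes $h=e+\sum c_i|L_i|$, where $e$ and the $L_i$ are linear forms. Apart from polynomials and cutoffs, all functions on $\R^3$ in this section are positively homogeneous of degree one. Such a function is \emph{even} if $f(-\boldsymbol x)=f(\boldsymbol x)$.

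Choose pairwise non-proportional rational forms $\ell_1,\dots,\ell_n$, including the three coordinates, such that the cone over $P$ is a union of faces of the arrangement of planes $\Pi_j=\{\ell_j=0\}$. We call the open faces of dimension $3,2,1$ \emph{cells}, \emph{edges} and \emph{vertices}. A face or a point is \emph{upper} if it lies in $\{w\ge0\}$. Put $\Sigma=\bigcup\Pi_j$ and $\delta=\min_j|\ell_j|$. Let $\sigma=1$ on the upper cells over $P$, and $\sigma=-1$ on the other upper cells.

Let $\cH$ be the \emph{real} span of the functions $|L|$ with $L$ a rational form. It suffices to realise $P$ by a function in $e+\cH$. Indeed, the creases of such a function and the planes $\Pi_j$ define a pointed rational fan. The signs of the function on the rays of this fan impose rational linear equations and strict inequalities on its coefficients, including those of $e$. This system has a real solution, hence a rational one. On each relatively open cone in $\{w>0\}$, the original function is either everywhere positive or everywhere non-positive, and the signs on the rays preserve both properties.

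We next give $h$ a margin. By the formula
\begin{equation}\label{eq:fourier}
|a|=\frac2\pi\int_0^\infty(1-\cos sa)\,\frac{ds}{s^2},
\end{equation}
the function $\varphi=\int_0^\infty\prod_j(1-\cos s\ell_j)\,s^{-2}ds$ is a hinge function, as the product is a combination of cosines with coefficient sum zero. It vanishes on $\Sigma$ and is positive elsewhere. By piecewise linearity, $\varphi$ is comparable to $\delta$, and $h$ is at least a positive multiple of $\varphi$ on the cells over $P$. Replacing $h$ by $h-\varepsilon\varphi$, we may assume that for some $c>0$,
\begin{equation}\label{eq:margin}
\sigma h\ge c\delta\quad\text{on all upper cells.}
\end{equation}

We will first match the signs of $h$ on $\Sigma$, and then on the cells. Both steps use the functions
\[
D(L;\boldsymbol t)=\sum_{J\subseteq\{1,\dots,n\}}(-1)^{|J|}\Big|L+\sum_{j\in J}t_j\ell_j\Big|.
\]
These vanish on $\Sigma$, since on $\Pi_j$ the terms cancel in pairs. Let $D_j(L;\boldsymbol t)$ be the same sum over the sets $J$ avoiding $j$. It vanishes on every $\Pi_i$ with $i\neq j$. Such iterated differences are a classical tool for ridge functions, see \cite{Pinkus}.

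\subsection{Extending a function from one plane}

Fix a plane $\Pi_j$. For each pair of opposite vertices in it, choose a basis $v,v'$ of $\Pi_j\cap\Z^3$ such that $\pm v$ span these vertices. For a form $L$ write $a=L(v)$ and $b=L(v')$. For $0\le m\le n$ define
\[
\mu_{v,m}(|L|)=\begin{cases}|a|(b/a)^m& a\ne0,\\0&a=0,\end{cases}
\qquad
\nu_v(|L|)=\begin{cases}0& a\ne0,\\|b|&a=0.\end{cases}
\]
Every even continuous piecewise linear function $f$ on $\Pi_j$ is a combination of functions $|L|$ \cite[Lemma 2]{STW}, uniquely up to scaling of the forms. So the above formulas define linear functionals of $f$, which we call its \emph{moments}. For small $s$,
\begin{equation}\label{eq:jet}
f(v+sv')=\mu_{v,0}(f)+s\,\mu_{v,1}(f)+|s|\,\nu_v(f).
\end{equation}

\begin{lemma}\label{lem:moments}
Let $f$ be an even continuous piecewise linear function on $\Pi_j$.
\begin{enumerate}
\item[(i)] If $f$ has rational creases and all its moments are zero, then $f$ is the restriction of a function in $\cH$ which vanishes on all other planes $\Pi_i$.
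\item[(ii)] Let $E$ be an open sector inside an edge of $\Pi_j$. If $f$ vanishes near the vertices, then some such function with rational creases, supported in $\pm E$, has the same moments as $f$.
\end{enumerate}
\end{lemma}

The use of dilations in the following proof is borrowed from the algebra of polytopes \cite{JT}. A similar device appears in \cite{BHRSY}.

\begin{proof}
(i) We show that $f$ is a combination of restrictions of functions $D_j(L;\boldsymbol t)$ with $L,\boldsymbol t$ rational. It is enough to show that every linear functional on $\cH|_{\Pi_j}$ which kills these restrictions is a combination of moments. Let $\Lambda\cong\Z^2$ be the lattice of integral forms on $\Pi_j$. Such a functional is determined by its values $\phi(L)$ on $|L|$ for $L\in\Lambda$. Writing $M_\lambda\phi(L)=\phi(\lambda L)$, we have $M_\lambda\phi=|\lambda|\phi$ for all non-zero integers $\lambda$.

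Let $\Delta_v$ be the difference operator on $\Lambda$ whose step is a primitive form vanishing at $v$. Let $k_v<n$ be the number of planes other than $\Pi_j$ through $v$. Our assumption gives $\prod_v\Delta_v^{k_v}\phi=0$. The functions on $\Lambda$ form the dual space of the Laurent polynomial ring $\R[\Lambda]$, in which the $\Delta_v$ are distinct primes. The ideal generated by the product is thus the intersection of the ideals $(\Delta_v^{k_v})$. Taking annihilators, we obtain $\phi=\sum_v\phi_v$ with $\phi_v\in\ker\Delta_v^{k_v}$. This kernel consists of the functions $\sum_{m<k_v}\psi_m(a)b^m$, and is preserved by each $M_\lambda$.

The function
\[
\chi=(M_\lambda-|\lambda|)\phi_v=-\sum_{u\ne v}(M_\lambda-|\lambda|)\phi_u
\]
is killed both by $\Delta_v^{k_v}$ and by $\prod_{u\ne v}\Delta_u^{k_u}$. Let $X,Y$ be the unit shifts in $a,b$, so that we may take $\Delta_v=Y-1$. Modulo $Y-1$, each other $\Delta_u$ equals $X^{r}-1$ for some $r\neq0$. Let $N>0$ be a common multiple of all these exponents, for all $v$. Then $\chi$ is killed by $(Y-1)^n$ and by $(X^N-1)^{n^2}$, so $M_N\chi$ is a polynomial of degree at most $n+n^2$. Consequently the operator
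\[
\Omega=M_N\prod_{m=0}^{n+n^2}\big(M_{-2}-(-2)^m\big)
\]
kills $\chi$. On the other hand, it multiplies $\phi$ by $N\prod_m(2-(-2)^m)\neq0$. After replacing the $\phi_v$ by a common multiple of the $\Omega\phi_v$, we have $M_\lambda\phi_v=|\lambda|\phi_v$ for all $v$ and $\lambda$. This says that $\psi_m(\lambda a)=|\lambda|\lambda^{-m}\psi_m(a)$. Hence $\psi_m(0)=0$, and $\psi_m(a)=\psi_m(1)|a|a^{-m}$ for $a\neq0$. So $\phi_v$ is a combination of the $\mu_{v,m}$.

(ii) Let $\phi$ be a combination of moments which kills all functions with rational creases supported in $\pm E$. We must show that it kills $f$. The forms with a zero in $E$ make up two opposite sectors. For rational $L',L''$ in one of them, $|L'|+|L''|-|L'+L''|$ is supported in $\pm E$. So $L\mapsto\phi(|L|)$ is additive on the rational points of this sector, and by continuity it is linear there. But on the sector it has the form $\sum_v a\,p_v(b/a)$ with polynomials $p_v$, and different summands have their poles on different lines. Hence every $p_v$ has degree at most one. Thus $\phi$ involves only $\mu_{v,0}$, $\mu_{v,1}$ and $\nu_v$, which vanish on $f$ by \eqref{eq:jet}.
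\end{proof}

\subsection{Matching the signs on the edges}

\begin{lemma}\label{lem:edges}
There is $h_1\in e+\cH$ with the following properties.
\begin{enumerate}
\item[(i)] Near each vertex, $h_1=h$ on $\Sigma$. No plane $\Pi_j$ is a crease of $h-h_1$.
\item[(ii)] If $h\ge0$ on an upper edge then so is $h_1$, and likewise for $\le0$. If $h_1$ vanishes at a point of an upper edge, then $h$ vanishes on the edge near that point.
\end{enumerate}
\end{lemma}

\begin{proof}
On each upper edge we have $h\ge0$ or $h\le0$, since the edge bounds an upper cell. Around each ray of $\Pi_j$ where $h|_{\Pi_j}$ bends, other than the vertices, replace $h$ by its linear interpolation between two nearby rational rays. Do this symmetrically at opposite rays. The resulting function $f_j$ on $\Pi_j$ has rational creases and satisfies (ii). The difference $f_j-h$ vanishes near the vertices. It is a sum of terms $\pm(|L'|+|L''|-|L|)$, where $L=L'+L''$ is fixed and the directions of $L',L''$ are close to that of $L$. By continuity, its moments are as small as we wish.

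Call $\Pi_j$ \emph{slack} if one of its edges contains a closed sector $E_j$, with non-empty interior, such that $h$ is non-zero on the upper rays of $\pm E_j$. We claim that there is an even hinge function $\psi$, vanishing near the vertices and with small moments on every plane, such that $h+\psi=f_j$ on each plane which is not slack.

\begin{description}
\item[Case 1.] Suppose that all planes other than $\{w=0\}$ are slack. Extend each term of $f_j-h$ from $\{w=0\}$ to $\R^3$, so that it is constant in a fixed generic direction. Its support then avoids the vertices, and its moments are again small. Let $\psi$ be the sum of these extensions.
\item[Case 2.] Otherwise $h$ vanishes on the upper half of some plane other than $\{w=0\}$. On each such plane $f_j=h$. Moreover $h(v)=h(-v)=0$ for some vertex $v$ in $\{w=0\}$, so $e(v)=0$. If $\{w=0\}$ is not slack, then $h(\boldsymbol x)h(-\boldsymbol x)=0$ on it, so that $h(\boldsymbol x)\in\{0,2e(\boldsymbol x)\}$. There $h$ can bend only at $\pm v$, and again $f_j=h$. We take $\psi=0$.
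\end{description}

On each slack plane, Lemma \ref{lem:moments}(ii) lets us add to $f_j$ a function with rational creases, supported in $\pm E_j$, so that all moments of $f_j-h-\psi$ become zero. There are finitely many moments, so this correction can be taken from a fixed finite-dimensional space and is small. It therefore preserves (ii).

Next consider a term $|L|$ of $h+\psi$. The forms vanishing at exactly the same vertices as $L$ make up an open subset of a rational subspace. On this set the moments, on all planes, are continuous. So the vector of moments of $|L|$ lies in the span of the corresponding vectors for rational forms. Replacing each term accordingly, we obtain $h_0\in e+\cH$ such that all moments of each $f_j-h_0$ are zero. Adding to $h_0$ the extensions given by Lemma \ref{lem:moments}(i), we get a function in $e+\cH$ which equals $f_j$ on $\Pi_j$ for every $j$.

Finally, for generic rational $\boldsymbol t$, the function $D(\ell_j;\boldsymbol t)$ has $\Pi_j$ as a crease, and no other plane of the arrangement. Adding multiples of these functions gives each $|\ell_j|$ the same coefficient as in $h$, without changing the values on $\Sigma$.
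\end{proof}

\subsection{Approximating functions which vanish on the edges}

Let $\cI$ be the space of functions $u$ such that, for every $\varepsilon>0$, there is $u'\in\cH$ vanishing on $\Sigma$ with $|u-u'|\le\varepsilon\delta$. A function which vanishes on $\Sigma$ and has a small Lipschitz constant is bounded by a small multiple of $\delta$. So $\cI$ is closed under limits in the Lipschitz norm. By a \emph{cutoff} we mean a smooth even function on $\R^3\setminus\{0\}$ which is homogeneous of degree zero.

\begin{lemma}\label{lem:approx}
The space $\cI$ contains the following functions.
\begin{enumerate}
\item[(i)] Every even function which is $C^1$ away from the origin and vanishes on $\Sigma$.
\item[(ii)] Every product $\chi s$ of the following kind, where $v\in\Sigma$ is a non-zero rational point. The function $s$ is a real combination of functions $|L|$ with $L(v)=0$. It vanishes on the planes $\Pi_j$ through $v$, and has none of them as a crease. The cutoff $\chi$ equals $1$ near $v$, and its support meets no other $\Pi_j$.
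\end{enumerate}
\end{lemma}

\begin{proof}
Identify forms with vectors, and let $W$ be either $\R^3$ or $v^\perp$. Number the forms so that exactly $\ell_1,\dots,\ell_k$ lie in $W$, and change signs so that $\ell_j(v)>0$ for $j>k$. Let $\Theta$ be the standard Gaussian density on $W$. Let $p$ be a homogeneous polynomial on $W$ such that $R=\ell_1\cdots\ell_k\,p$ has even degree $N$. By \eqref{eq:fourier} and the Fourier transform of $\Theta$,
\begin{equation}\label{eq:gauss}
\int_W|L(\boldsymbol x)|\,(R(\partial)\Theta)(L)\,dL=c_N\,s_p(\boldsymbol x),\qquad s_p(\boldsymbol x):=R(\boldsymbol x_W)\,\|\boldsymbol x_W\|^{1-N},
\end{equation}
where $c_N\ne0$ and $\boldsymbol x_W$ is the orthogonal projection of $\boldsymbol x$ to $W$.

For rational $t\neq0$ consider
\[
t^{-k}\int_W D(L;\underbrace{t,\dots,t}_{k},1,\dots,1)\,(p(\partial)\Theta)(L)\,dL.
\]
This function lies in $\cI$, because it is a limit of Riemann sums over rational grids in the Lipschitz norm. To see this, truncate to a large cube and compare gradients at a generic $\boldsymbol x$. The integrand is continuous in $L$ except on boundedly many affine hyperplanes of $W$. The grid cells meeting these hyperplanes have total volume tending to zero, uniformly in $\boldsymbol x$.

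Now move the first $k$ differences onto $p(\partial)\Theta$ by a change of variables, and let $t\to0$. The functions converge in the Lipschitz norm, so $\cI$ contains
\[
\sum_{J\subseteq\{k+1,\dots,n\}}(-1)^{|J|}\int_W\Big|L+\sum_{j\in J}\ell_j\Big|\,(R(\partial)\Theta)(L)\,dL.
\]
The term with $J=\emptyset$ is \eqref{eq:gauss}. For $J\neq\emptyset$ and any $\boldsymbol x\ne0$, including $\boldsymbol x=\pm v$, the form inside the absolute value vanishes at $\boldsymbol x$ only for a null set of $L$. These terms are therefore $C^1$. We conclude that $s_p+r_p\in\cI$ for an even $C^1$ function $r_p$, which is zero if $W=\R^3$.

(i) Take $W=\R^3$. By the Weierstrass theorem, $\cI$ contains every even function which on the unit sphere is $\ell_1\cdots\ell_n$ times a continuous function. A function $u$ as in (i) has this form away from the vertices. At a vertex its gradient is zero, so $|u|\le\varepsilon\delta$ nearby. Cutting $u$ off near the vertices shows that $u\in\cI$.

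(ii) Take $W=v^\perp$. The function $\chi s_p-(s_p+r_p)$ is covered by (i), so $\chi s_p\in\cI$. By the hypotheses on $s$, the quotient $s/(\ell_1\cdots\ell_k)$ is continuous on the unit circle of $W$. It is thus a uniform limit of admissible polynomials $p$. Then $\chi(s-s_p)/\delta$ tends to zero uniformly, so $\chi s\in\cI$.
\end{proof}

\subsection{Correcting the signs on the cells}

By Lemma \ref{lem:edges}, the functions $h_1$ and $h$ are positive at the same points of $\Sigma\cap\{w>0\}$. Call a function $f$ \emph{correct} on a set if, for some $c>0$, we have $\sigma f\ge c\delta$ at the points of the set which lie in upper cells. For each $\boldsymbol x\neq0$ we will find an even function $u_{\boldsymbol x}$ such that $h_1+u_{\boldsymbol x}$ is correct near $\pm\boldsymbol x$.

We use the local symmetry behind \cite[Lemma 1]{STW}. Near $\pm\boldsymbol x$, an even hinge function equals $s\pm\lambda$, where $s$ is the sum of its terms with creases through $\boldsymbol x$, and $\lambda$ is linear. If the function vanishes near $\boldsymbol x$ on a plane through $\boldsymbol x$, then so do both $s$ and $\lambda$. This follows by comparing the values at $\boldsymbol x+\boldsymbol z$ and $\boldsymbol x-\boldsymbol z$.

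\begin{description}
\item[Case 1: $\boldsymbol x$ lies in a cell.] Only one of $\pm\boldsymbol x$ is upper. We take for $u_{\boldsymbol x}$ a large multiple of the Euclidean norm, with the appropriate sign.

\item[Case 2: $\boldsymbol x$ lies on a vertex.] Near $\pm\boldsymbol x$ we have $h-h_1=s\pm\lambda$. The form $\lambda$ vanishes on two planes, so it is zero. We take $u_{\boldsymbol x}=s$ and use \eqref{eq:margin}.

\item[Case 3: $\boldsymbol x$ lies on an edge of $\Pi_j$.] Let $\pi$ be the orthogonal projection to $\Pi_j$, and let $c_j$ be the common coefficient of $|\ell_j|$ in $h$ and $h_1$. For $f\in\{h,h_1\}$, the even hinge function
\[
(f-e)-(f-e)\circ\pi-c_j|\ell_j|
\]
vanishes on $\Pi_j$ and does not have it as a crease. For $f=h_1$ it equals $s\pm\tau\ell_j$ near $\pm\boldsymbol x$, with $\tau\in\R$. Take a point $\boldsymbol x'$ of the edge, very close to $\boldsymbol x$, which lies on no crease of $h$ other than $\Pi_j$. For $f=h$ the function equals $\pm\tau'\ell_j$ near $\pm\boldsymbol x'$. Put $u_{\boldsymbol x}=-s\pm(\tau'-\tau)\ell_j$ near $\pm\boldsymbol x$. Then
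\[
h_1+u_{\boldsymbol x}=h_1\circ\pi+b_\pm\quad\text{near }\pm\boldsymbol x,
\]
where $b_\pm$ is the function of $\ell_j$ alone which equals $h-h\circ\pi$ near $\pm\boldsymbol x'$.

Suppose that $\boldsymbol x$ is upper. By Lemma \ref{lem:edges}(ii) we have $\sigma\,h_1\circ\pi\ge0$ nearby, so we are done if $h_1(\boldsymbol x)\neq0$. If $h_1(\boldsymbol x)=0$, the same lemma shows that $h\circ\pi=0$ near $\boldsymbol x'$. Then \eqref{eq:margin} gives $\sigma b_+\ge c|\ell_j|$, and we are done again. The same argument applies at $-\boldsymbol x$.
\end{description}

A non-zero $s$ occurs only at the vertices, and where another crease of $h_1$ crosses an edge. These are finitely many rational directions, which we call special. Shrink the neighbourhood of each $\pm\boldsymbol x$ so that it contains no other special direction, and meets only the planes $\Pi_j$ through $\boldsymbol x$. Take a finite partition of unity by cutoffs $\chi_{\boldsymbol x}$ subordinate to these neighbourhoods. Then $\chi_{\boldsymbol x}=1$ near each special $\boldsymbol x$, so $u=\sum\chi_{\boldsymbol x}u_{\boldsymbol x}$ lies in $\cI$ by Lemma \ref{lem:approx}.

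By convexity, there is $c>0$ such that $\sigma(h_1+u)\ge c\delta$ on all upper cells. Choose $u'\in\cH$ vanishing on $\Sigma$ with $|u-u'|\le c\delta/2$. The function $h_1+u'$ lies in $e+\cH$, has sign $\sigma$ on the upper cells, and equals $h_1$ on $\Sigma$. Its positivity set in the plane $w=1$ is therefore $P$. This proves Theorem \ref{thm:plane}.\qed

\end{document}
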